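## Note

Claude

*Autonomous unpublished manuscript*

# A Short Proof of the Mohan–Neogy Theorems on Invex and Quasiinvex Functions

Mohan and Neogy proved that, when $\eta$ satisfies the two identities of their Condition C, a differentiable invex (quasiinvex) function on an invex set is preinvex (prequasiinvex), all with respect to $\eta$. We obtain each result from the sign of a single derivative. The proofs use only the second identity. An example shows that the first identity alone is not enough.

## 1. INTRODUCTION

Hanson [7] observed that the sufficiency of the Kuhn–Tucker conditions survives when the vector $x-y$ in the gradient inequalities of a convex program is replaced by a common function $\eta(x,y)$. The word invex for the resulting class is due to Craven [5]. Throughout this note, $\eta:R^n\times R^n\to R^n$ is fixed, $A\subseteq R^n$, and $f$ is a real function, differentiable on an open set containing $A$. Every notion of invexity refers to this $\eta$.

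**DEFINITION 1.1.** The function $f$ is *invex* on $A$ if, for all $x,y\in A$,

$$f(x)-f(y)\ge \eta(x,y)^T\nabla f(y). \tag{1.1}$$

**DEFINITION 1.2.** The function $f$ is *quasiinvex* on $A$ if, for all $x,y\in A$,

$$f(x)\le f(y)\ \Rightarrow\ \eta(x,y)^T\nabla f(y)\le 0. \tag{1.2}$$

Under a condition on $\eta$, Mohan and Neogy [9, Theorems 2.1 and 2.2] turned these inequalities into bounds for $f$ on the segment from $y$ to $y+\eta(x,y)$. Both of their proofs compare a point of the segment with $x$ and also with $y$. In the quasiinvex case they show that a directional derivative vanishes wherever the bound fails. They then locate a point where $f$ crosses the critical level and reach a contradiction by the mean value theorem.

For $\eta(x,y)=x-y$ the quasiinvex result is the criterion of Arrow and Enthoven [1]. The textbook proof in [2, Section 3.5] compares with one end point only, but it too selects a subinterval and argues by contradiction. The recent account of Bao and Nam [10, Theorem 2.1] passes through quasimonotonicity of the gradient and applies the mean value theorem twice. Comparison with one end point is also used for star-convex functions by Guminov, Gasnikov, and Kuruzov [6, Lemma 1] and by Hinder, Sidford, and Sohoni [8, Lemma 10].

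We likewise compare with $x$ alone, and for each theorem we write down a function that is nonincreasing along the segment. The two devices are classical. One is the monotone quotient of a starshaped function [4]. The other is the square of the positive part, as in Stampacchia's truncation proof of the maximum principle (see [3]). Our contribution is to apply them here, which reduces the quasiinvex theorem to a few lines and removes one hypothesis from both theorems.

## 2. FUNCTIONS ON INVEX SETS

The following notions are those of [9]; see also Pini [11] and Weir and Mond [12].

**DEFINITION 2.1.** The set $A$ is *invex* if $y+\lambda\eta(x,y)\in A$ whenever $x,y\in A$ and $0\le\lambda\le1$.

**DEFINITION 2.2.** Let $A$ be invex. The function $f$ is *preinvex* on $A$ if

$$f(y+\lambda\eta(x,y))\le\lambda f(x)+(1-\lambda)f(y),$$

and *prequasiinvex* on $A$ if

$$f(y+\lambda\eta(x,y))\le\max\{f(x),f(y)\},$$

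in each case for all $x,y\in A$ and $0\le\lambda\le1$.

**Condition C** [9]. For all $x,y$ and $0\le\lambda\le 1$,

$$\eta(y,\,y+\lambda\eta(x,y))=-\lambda\,\eta(x,y), \tag{C1}$$

$$\eta(x,\,y+\lambda\eta(x,y))=(1-\lambda)\,\eta(x,y). \tag{C2}$$

We shall need only (C2), and only for $x,y\in A$. Given two points $x,y$ of an invex set $A$, put

$$z_\lambda=y+\lambda\eta(x,y)\in A,\qquad h(\lambda)=f(z_\lambda),\qquad 0\le\lambda\le1.$$

Then $h(0)=f(y)$ and $h'(\lambda)=\eta(x,y)^T\nabla f(z_\lambda)$, so (C2) gives

$$(1-\lambda)\,h'(\lambda)=\eta(x,z_\lambda)^T\nabla f(z_\lambda). \tag{2.1}$$

**THEOREM 2.1.** *Let $A$ be an invex set on which (C2) holds, and let $f$ be differentiable on an open set containing $A$. If $f$ is invex on $A$, then $f$ is preinvex on $A$.*

*Proof.* Fix $x,y\in A$. For $0\le\lambda<1$, (2.1) and (1.1) give

$$\frac{d}{d\lambda}\,\frac{h(\lambda)-f(x)}{1-\lambda}=\frac{\eta(x,z_\lambda)^T\nabla f(z_\lambda)+f(z_\lambda)-f(x)}{(1-\lambda)^2}\le0 .$$

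The quotient therefore never exceeds its initial value $f(y)-f(x)$. This says that $h(\lambda)\le\lambda f(x)+(1-\lambda)f(y)$, and continuity extends the inequality to $\lambda=1$. ∎

*Remark 2.1.* The proof of this theorem in [9] is already very short: it adds two instances of (1.1) and cancels the gradient terms by (C1) and (C2). Ours uses one instance and one identity, but it needs the derivative test for monotonicity. For this theorem, then, the saving is in the hypotheses and not in length. For the next it is in both.

Write $s_+=\max\{s,0\}$. The function $s\mapsto (s_+)^2$ is differentiable on $R$, with derivative $2s_+$.

**THEOREM 2.2.** *Let $A$ be an invex set on which (C2) holds, and let $f$ be differentiable on an open set containing $A$. If $f$ is quasiinvex on $A$, then $f$ is prequasiinvex on $A$.*

*Proof.* Fix $x,y\in A$ and let $M=\max\{f(x),f(y)\}$. If $0<\lambda<1$ and $h(\lambda)>M$, then $f(x)<f(z_\lambda)$, so $h'(\lambda)\le0$ by (1.2) and (2.1). Hence

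$$\frac{d}{d\lambda}\,\bigl((h(\lambda)-M)_+\bigr)^2=2\,(h(\lambda)-M)_+\,h'(\lambda)\le0\qquad\text{for all }0<\lambda<1 .$$

Thus the continuous function $((h-M)_+)^2$ is nonincreasing on $[0,1]$. It vanishes at $0$, so it vanishes identically, that is, $h\le M$. ∎

*Remark 2.2.* The argument does not depend on which of $f(x)$ and $f(y)$ is larger, and it selects no crossing point or subinterval. It needs no information about the end point $z_1$, which may differ from $x$. Continuity of $\nabla f$ is not used in either proof.

Since Condition C includes (C2), these results contain Theorems 2.1 and 2.2 of [9]. The first example below shows that they are strictly more general. The second shows that both become false if (C2) is replaced by (C1).

**EXAMPLE 2.1.** Let $A=R$, $\eta(x,y)=\min\{x-y,0\}$, and $f(s)=e^s$. If $x\ge y$, both sides of (C2) are zero, and (1.1) holds because $f$ is increasing. If $x<y$, both sides of (C2) equal $(1-\lambda)(x-y)$, and (1.1) holds because $f$ is convex. So $f$ is invex, hence also quasiinvex, and both theorems apply. However, for $x<y$ and $0<\lambda\le 1$ we have $\eta(y,z_\lambda)=0\ne-\lambda\eta(x,y)$, so (C1) fails.

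**EXAMPLE 2.2.** Let $A=[-2,2]$ and $f(s)=(s_+)^2$. Put $\eta(-2,0)=1$, and for every other pair let $\eta(x,y)$ be the point of $[-1,1]$ nearest to $x-y$. The point $z_\lambda$ lies in $[0,1]$ for the exceptional pair and between $x$ and $y$ otherwise, so $A$ is invex. Since $|y-z_\lambda|\le1$, we have $\eta(y,z_\lambda)=y-z_\lambda$, which is (C1).

We check (1.1) for $x,y\in A$. If $y\le0$, it reads $f(x)\ge0$. If $y>0$ and $x-y\ge-1$, then by convexity

$$\eta(x,y)f'(y)\le(x-y)f'(y)\le f(x)-f(y).$$

If $y>0$ and $x-y<-1$, then, because $y\le 2$,

$$\eta(x,y)f'(y)=-2y\le-y^2\le f(x)-f(y).$$

Thus $f$ is invex, and hence quasiinvex, on $A$. Yet

$$f(0+\eta(-2,0))=1>0=\max\{f(-2),f(0)\},$$

so $f$ is neither prequasiinvex nor preinvex on $A$.

## REFERENCES

1. K. J. ARROW AND A. C. ENTHOVEN, Quasi-concave programming, *Econometrica* **29** (1961), 779–800.
2. M. S. BAZARAA, H. D. SHERALI, AND C. M. SHETTY, "Nonlinear Programming: Theory and Algorithms," 3rd ed., Wiley, Hoboken, NJ, 2006.
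3. H. BREZIS, "Functional Analysis, Sobolev Spaces and Partial Differential Equations," Springer, New York, 2011.
4. A. M. BRUCKNER AND E. OSTROW, Some function classes related to the class of convex functions, *Pacific J. Math.* **12** (1962), 1203–1215.
5. B. D. CRAVEN, Invex functions and constrained local minima, *Bull. Austral. Math. Soc.* **24** (1981), 357–366.
6. S. GUMINOV, A. GASNIKOV, AND I. KURUZOV, Accelerated methods for $\alpha$-weakly-quasi-convex problems, arXiv:1710.00797.
7. M. A. HANSON, On sufficiency of the Kuhn–Tucker conditions, *J. Math. Anal. Appl.* **80** (1981), 545–550.
8. O. HINDER, A. SIDFORD, AND N. S. SOHONI, Near-optimal methods for minimizing star-convex functions and beyond, arXiv:1906.11985.
9. S. R. MOHAN AND S. K. NEOGY, On invex sets and preinvex functions, *J. Math. Anal. Appl.* **189** (1995), 901–908.
10. NGUYEN XUAN DUY BAO AND NGUYEN MAU NAM, First-order characterizations of strong quasiconvexity and a quasimonotonicity gap, arXiv:2511.11384.
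11. R. PINI, Invexity and generalized convexity, *Optimization* **22** (1991), 513–525.
12. T. WEIR AND B. MOND, Pre-invex functions in multiple objective optimization, *J. Math. Anal. Appl.* **136** (1988), 29–38.
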